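# Norm Constrained Trust Regions without Compactness: Limiting Values for Definable Models and Rates for Semialgebraic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Osborne's convergence theorem for the norm constrained trust region method in nonlinear least squares assumes a Jacobian of full rank, and establishes stationarity only at finite limit points. Here the unmodified algorithm is analysed, in any norm, with no condition on the rank and no bound on the iterates. If the model is continuously differentiable and definable in an o-minimal structure, and the iterates do not converge to the boundary of its domain, then the sum of squares tends to one of finitely many generalised stationary values. If the model is semialgebraic and the initial level set is closed, then the excess over this value after $j$ steps is $O(1/\log j)$ for all data, and $O(j^{-\gamma})$, for some $\gamma>0$, for almost all data. An example in the $l_\infty$ norm, in which the subproblem has many solutions, shows that the power of the logarithm cannot be raised.

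AMS(MOS) classifications: 65K05, 90C30, 14P10, 03C64.

## 1. Introduction

The problem considered is

$$\min_{x\in\Omega}F(x);\quad F(x)=\tfrac12|f(x)|^2,\quad f(x)=\varphi(x)-b. \tag{1.1}$$

Here $\Omega\subset R^p$ is open, the model $\varphi:\Omega\to R^n$ is continuously differentiable, $b$ is the data vector, and $|\cdot|$ is the Euclidean norm. A correction to the current estimate $x$ is found from

$$\min_{\|h\|\le\kappa}\tfrac12|r|^2;\quad r=f(x)+Ah,\quad A=\nabla\varphi(x), \tag{LSP}$$

where $\|\cdot\|$ is an arbitrary norm.

Osborne [16, Theorem 2] treats this method for twice continuously differentiable models with $A$ of full rank. He shows that the sums of squares converge, and that finite limit points are stationary unless the radii collapse and the Hessians are unbounded. He points to lack of compactness as the obstacle to a global result. The obstacle is met in practice. In the approximation of a tensor by a sum of rank one terms, $A$ is rank deficient everywhere, and the infimum can be unattained for a set of data of positive measure [6].

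However, the fitted values $\varphi(x_j)$ stay bounded whatever happens to the parameters. This is exploited here for two classes of model.

- **Definable models.** These include sums of exponentials and rational functions. Unless the iterates converge to the boundary of $\Omega$, the limit $F_\infty$ of $F(x_j)$ lies in a finite set which depends only on $\varphi$ and $b$. A subsequence of the fitted values then tends to a point satisfying a first order condition on the closure of $\varphi(\Omega)$.
- **Semialgebraic models.** These include all polynomial models. If the initial level set is closed, as it is when $\Omega=R^p$, then $F(x_j)-F_\infty=O(1/\log j)$. The bound improves to a negative power of $j$ if $b$ avoids a null set determined by the model, or if $F_\infty=0$.

The material is arranged as follows. Section 2 gives the algorithm, the earlier work, and a measure of stationarity suited to unbounded iterates. Section 3 describes the fits which are stationary in this sense. The key inequality, which bounds the excess sum of squares by a reduction predicted by (LSP), is proved in section 4. The main result is Theorem 7 in section 5. The final section gives examples which limit further improvement.

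## 2. The algorithm and its limit points

Let $h_\kappa$ be any solution of (LSP), let $r_\kappa$ be its residual, and write the predicted reduction as

$$P(x,\kappa)=\tfrac12\left(|f(x)|^2-|r_\kappa|^2\right).$$

The iteration has the following form.

1. Choose $x_0\in\Omega$, $\bar\kappa_0>0$, $0<\eta<\frac12$, $0<\alpha<1$, $\beta>1$. Set $j=0$.
2. Stop if $\nabla F(x_j)=0$.
3. Solve (LSP) at $x_j$ for $\kappa=\bar\kappa_j,\alpha\bar\kappa_j,\alpha^2\bar\kappa_j,\dots$ until $x_j+h_\kappa\in\Omega$ and
$$F(x_j)-F(x_j+h_\kappa)\ge\eta P(x_j,\kappa). \tag{2.1}$$
4. Set $\kappa_j=\kappa$ and $x_{j+1}=x_j+h_\kappa$.
5. Set $\bar\kappa_{j+1}=\beta\kappa_j$ if the first trial was accepted, and $\bar\kappa_{j+1}=\kappa_j$ otherwise. Increase $j$ and return to 2.

This is the algorithm of [16], with $\eta=\frac12-\sigma$ and with trial points outside $\Omega$ counted as failures. Runs are taken to be infinite unless the contrary is stated.

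For the Euclidean norm the convergence theory starts with Moré [14] and Osborne [15]. Stationarity of limit points, also in other norms, is now standard [3]. Results which cover unbounded sequences usually conclude that $\liminf|\nabla F(x_j)|=0$, under global conditions on the derivatives. Powell [17] allows the model Hessians to grow linearly with $j$, Rieussec and Bastin [18] treat a wide class of radius rules, and Diouane et al. [7] weaken the Lipschitz condition on the gradient. Hamad and Hinder [10] dispense with global conditions for a different algorithm which uses second derivatives. Arguments based on the Łojasiewicz inequality, as in [1], need a reduction at least proportional to $|\nabla F(x_j)|\,|x_{j+1}-x_j|$. Neither that property nor $\liminf|\nabla F(x_j)|=0$ is available here, as Example 10 shows.

The closest result in spirit is due to Kranz et al. [11]. They show that the value along the continuous gradient flow of a definable loss tends to one of finitely many generalised critical values. They note that lack of control of the Hessian prevents their method from covering gradient descent. The corresponding statement for the iteration above, and the rates in Theorem 7, appear to be new.

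Five elementary facts are needed.

(i) Optimality of $h_\kappa$ gives $r_\kappa^TAh_\kappa=-\kappa\mu_\kappa$, where $\mu_\kappa=\|A^Tr_\kappa\|^*$ and the star denotes the dual norm. Squaring $f=r_\kappa-Ah_\kappa$ gives

$$P(x,\kappa)=\tfrac12|Ah_\kappa|^2+\kappa\mu_\kappa. \tag{2.2}$$

This is (3.5) of [16]. It does not depend on the rank of $A$.

(ii) $P$ is nondecreasing in $\kappa$. For $0\le\theta\le1$ the step $\theta h_\kappa$ is feasible for the radius $\theta\kappa$, so convexity gives $P(x,\theta\kappa)\ge\theta P(x,\kappa)$. Also, with $\|A\|=\max_{\|h\|\le1}|Ah|$,

$$\kappa\|\nabla F\|^*-\tfrac12\kappa^2\|A\|^2\le P(x,\kappa)\le\kappa\|\nabla F\|^*. \tag{2.3}$$

(iii) Define

$$\rho(x)=1+\|x\|,\qquad \Psi(x)=P(x,\rho(x)).$$

The reduction predicted for a fixed radius was used to measure stationarity by Yuan [20]. The weight $\rho$ is borrowed from the theory of asymptotic critical values [4, 12]. By (ii), a change of norm alters $\Psi$ by a factor lying between two positive constants. Putting $\kappa=\rho(x)$ in (2.2), and using $f=r_\kappa-Ah_\kappa$, gives

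$$|f^TA\xi|\le\sqrt{2\Psi(x)}\,|A\xi|+\Psi(x)\frac{\|\xi\|}{\rho(x)},\qquad \xi\in R^p. \tag{2.4}$$

(iv) Define the relative radius, its partial sums, and the scaled predicted reduction by

$$w_j=\min\left\{1,\frac{\kappa_j}{\rho(x_j)}\right\},\qquad W_j=\sum_{i<j}w_i,\qquad \tau_j=\frac{P(x_j,\kappa_j)}{w_j}.$$

Then (ii) and (2.1) give

$$\Psi(x_j)\le\tau_j,\qquad F(x_j)-F(x_{j+1})\ge\eta w_j\tau_j. \tag{2.5}$$

(v) Let $R_j=\rho(x_j)+\bar\kappa_j$. Then $\kappa_j\le w_jR_j$, whichever term gives the minimum in $w_j$. As $R_{j+1}\le\rho(x_j)+(1+\beta)\kappa_j\le(1+(1+\beta)w_j)R_j$, it follows that

$$R_j\le R_0\,e^{(1+\beta)W_j}. \tag{2.6}$$

A run is said to *jam* if $\sum\kappa_j<\infty$ and $x_j$ converges to a boundary point of $\Omega$. This cannot happen if the level set

$$L=\{x\in\Omega:F(x)\le F(x_0)\}$$

is closed in $R^p$. The first two assertions of the next result are classical.

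**Proposition 1** *Step 3 terminates, and every limit point of $\{x_j\}$ in $\Omega$ is stationary. If the run does not jam then $\liminf\tau_j=0$.*

Proof. Let $x^*\in\Omega$ have $g=\|\nabla F(x^*)\|^*>0$. Continuity of $\nabla\varphi$ gives $F(x+h)-\frac12|f+Ah|^2=o(\|h\|)$, uniformly for $x$ near $x^*$. By (2.3) there is a $\delta>0$ such that, if $\|x-x^*\|\le\delta$ and $\kappa\le\delta$, then $P(x,\kappa)\ge g\kappa/2$ and the trial is accepted. Thus step 3 terminates.

Suppose $x^*$ is a limit point, and let $J=\{j:\|x_j-x^*\|\le\delta\}$. By (2.1), $\sum_J\min\{\kappa_j,\delta\}<\infty$, and so $\sum_J\kappa_j<\infty$. Choose an index at which both $\|x_j-x^*\|$ and the tail of this sum are below $\delta/2$. By induction every later index is in $J$. Then $\kappa_j\to0$, while $\kappa_{j+1}\ge\min\{\kappa_j,\alpha\delta\}$. This is a contradiction.

If $\sum w_j=\infty$ then (2.5) gives $\liminf\tau_j=0$. Otherwise $R_j$ is bounded by (2.6), so $\sum\kappa_j<\infty$ and $x_j$ converges. In the absence of jamming the limit is in $\Omega$, and is stationary. For large $j$, (2.3) now gives $\tau_j\le\rho(x_j)\|\nabla F(x_j)\|^*\to0$. ■

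## 3. Stationary fits for definable models

A vector $y\in R^n$ is called a *stationary fit* for $b$ if there are points $x^{(k)}\in\Omega$ with

$$\varphi(x^{(k)})\to y,\qquad \Psi(x^{(k)})\to0.$$

If $x^{(k)}\to x\in\Omega$ then, by (ii), the second condition is just $\nabla F(x)=0$. Let $S(b)$ be the set of stationary fits, and let

$$V(b)=\{\tfrac12|y-b|^2:y\in S(b)\}$$

be the set of their values. These sets do not depend on the norm, and the Euclidean norm is used in this section and the next. Since $\Psi\le\rho|\nabla F|$, the set $V(b)$ contains the generalised critical values of $F$, whose finiteness is proved in [4, 12]. That result has to be extended to $V(b)$.

"Definable" refers to a fixed o-minimal structure on the real field. The semialgebraic sets form one such structure, and adjoining the exponential function gives another [19]. The following standard facts are used [8].

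- Sets described by first order formulae in definable sets are definable. Thus, if $\varphi$ is definable, so are $\Psi(x;b)$ and the families $S(b)$, $V(b)$.
- A definable subset of $R$ is a finite union of points and intervals. In a definable family of finite sets the cardinalities are bounded.
- A definable function of $s>0$ is, for small $s$, continuous and either constant or strictly monotone.
- A definable family of nonempty sets has a definable selection.
- Definable sets have finite cylindrical decompositions into $C^2$ cells, on which given definable maps are $C^2$. Taking the closure does not raise the dimension.

A definable set without interior is therefore nowhere dense and of measure zero. By Baire's theorem, if countably many definable sets cover a ball then one of them has interior.

Below, $U$ is an open ball of parameters $a$, and $0<s<s_0$. *Shrinking* means passing to a smaller ball and a smaller $s_0$. After shrinking, a definable map on $U\times(0,s_0)$ is $C^1$: take the lowest cell above an open cell of $U$. By Baire's theorem, a definable property which holds for each $a$ when $s$ is small holds on all of $U\times(0,s_0)$ after shrinking. Limits and order symbols refer to $s\to0$ with $a$ fixed.

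The first lemma is a familiar tool in stratification theory (compare [13]).

**Lemma 2** *Let $g(a,s)$ be definable, with a finite limit $g_0(a)$ for each $a\in U$. After shrinking, $g$ and $g_0$ are $C^1$ and $\partial_ag\to\partial_ag_0$.*

Proof. Shrink so that both maps are $C^1$. Let $q$ be the derivative of one component of $g-g_0$ with respect to $a_i$. By monotonicity $q$ has a limit in $[-\infty,\infty]$. The set on which this is nonzero is definable, and is the union over integers $m>1/s_0$ and both signs of the sets

$$\{a:\pm q(a,s)>1/m\ \text{ for all } s<1/m\}.$$

If it had interior then one of these sets would contain a segment in the direction of $a_i$, of length $\ell>0$ say. The values of the component at the two ends would differ by at least $\ell/m$ for all small $s$, contrary to $g\to g_0$. So the set is nowhere dense and can be avoided. ■

**Lemma 3** *Let $\varphi$ be definable, and let $b(a)$, $y(a)$ be definable maps with $y(a)\in S(b(a))$. After shrinking, they are $C^1$ and*

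$$(y-b)^T\partial_ay=0. \tag{3.1}$$

Proof. Select $x(a,s)\in\Omega$ definably with $|\varphi(x)-y(a)|+\Psi(x;b(a))<s$. After shrinking, either $x(a,s)$ converges for every $a$, or $|x(a,s)|\to\infty$ for every $a$.

In the first case Lemma 2 gives $\partial_ax=O(1)$. In the second, $1/|x(a,s)|$ is continuous and strictly increasing for small $s$, and can be taken as the new variable $s$. After shrinking, $|x(a,s)|=1/s$, and it remains true that $\varphi(x)\to y$ and $\Psi\to0$. Lemma 2, applied to the unit vector $sx$, gives $\partial_ax=O(|x|)$.

In both cases $\partial_ax=O(\rho(x))$. Lemma 2, applied to $\varphi(x(a,s))$, gives $A\,\partial_ax\to\partial_ay$. Now put $\xi=\partial x/\partial a_i$ in (2.4) and let $s\to0$. ■

**Proposition 4** *Let $\varphi$ be definable, and let $Y$ be the closure of $\varphi(\Omega)$.*

*(a) $Y$ has a finite partition into $C^1$ manifolds, independent of $b$, such that if $y\in S(b)$ then $y-b$ is normal at $y$ to the manifold containing $y$.*

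*(b) $V(b)$ is finite, and its cardinality is bounded independently of $b$.*

*(c) There is a closed, nowhere dense, definable set $E\subset R^n$ whose complement is a finite union of open definable sets with the following property. On each of them $V(b)$ consists of the values of definable $C^2$ functions $c_1<\dots<c_k$, and the only stationary fit with value $c_i(b)$ is*

$$y^*=b-\nabla c_i(b). \tag{3.2}$$

Proof. (a) Decompose $Y$ into cells, and let $M$ be one of dimension $m>0$. Call $y\in M$ bad if $y\in S(b)$ for some $b$ with $y-b$ not normal to $M$. If the bad set had dimension $m$ it would contain the image of a definable chart $y(a)$, and a definable selection of $b(a)$ would contradict (3.1). So its closure has dimension less than $m$. Remove this closure from $M$, decompose the removed part into cells, and continue by induction on the dimension.

(b) An infinite $V(b)$ would contain an interval. For $a$ in this interval select $y(a)\in S(b)$ with $\frac12|y(a)-b|^2=a$. Differentiation gives $(y-b)^T\partial_ay=1$, contrary to (3.1). The uniform bound holds because the family is definable.

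(c) A cell decomposition of $\{(b,c):c\in V(b)\}$ provides the functions $c_i$ over the open cells of $R^n$. Suppose that, for every $b$ in some ball, there is a stationary fit with value $c_i(b)$ which violates (3.2). Select one, $y(b)$, definably. Differentiating $c_i(b)=\frac12|y(b)-b|^2$, and using (3.1) with $a=b$, gives $\nabla c_i=b-y$. This is a contradiction. Thus the exceptions form a nowhere dense definable set. Take $E$ to be the union of its closure with the cells which are not open. ■

## 4. The predicted reduction for semialgebraic models

For semialgebraic $F$ the inequality $|F-c|\le C|x|\,|\nabla F|$ is known for large $|x|$ near an asymptotic critical value $c$ [5]. It is not enough here, because progress is governed by $\Psi$, which can be far smaller than $\rho|\nabla F|$. The corresponding inequality for $\Psi$ turns out to depend on the data. The use of generic perturbations to remove degeneracy in semialgebraic problems has a precedent in [9].

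**Lemma 5** *Let $g(a,s)$ be a semialgebraic map. After shrinking,*

$$|\partial_ag|+s|\partial_sg|=O(|g|).$$

*If $g$ is scalar and tends to zero then also $g=O(s|\partial_sg|)$. The statements about $\partial_sg$ hold equally when there is no parameter $a$.*

Proof. It suffices to treat scalars. For each $a$, either $g$ vanishes for small $s$, or it has a convergent Puiseux expansion with leading term $\lambda(a)s^q$, where $\lambda(a)\ne0$ and $q$ is rational [2]. These alternatives define countably many semialgebraic subsets of $U$. After shrinking, either $g\equiv0$ or $q$ is independent of $a$. In the second case termwise differentiation gives $s\,\partial_sg=(q+o(1))g$, with $q>0$ if $g\to0$. Lemma 2, applied to $s^{-q}g$, gives $\partial_ag=O(s^q)$. ■

**Proposition 6** *Let $\varphi$ be semialgebraic. The set $E$ can be enlarged, remaining closed, semialgebraic and nowhere dense, so that the following holds. For each $b$ and each $c\in V(b)$ there are $C,\varepsilon>0$ such that every $x\in\Omega$ with $|F(x)-c|\le\varepsilon$ satisfies*

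$$|F(x)-c|^2\le C\Psi(x). \tag{4.1}$$

*If $b\notin E$ or $c=0$, and $y^*$ is the stationary fit with value $c$, then it also satisfies*

$$|F(x)-c|+|\varphi(x)-y^*|^2\le C\Psi(x). \tag{4.2}$$

Proof. Let $x(s)$ be a semialgebraic curve in $\Omega$ on which $t=F(x)-c\to0$. Then $\varphi(x(s))$ is bounded, so it has a limit $y$. Put $d=\varphi(x)-y$. Then

$$\partial_st=f^TA\,\partial_sx,\qquad A\,\partial_sx=\partial_sd.$$

Apply Lemma 5 to $t$, $d$ and $x$, and take $\xi=s\,\partial_sx$ in (2.4). The result is

$$|t|=O\left(\sqrt\Psi\,|d|+\Psi\right). \tag{4.3}$$

If (4.1) fails for all $C$ and $\varepsilon$ then there is such a curve with $|t|\le s$ and $\Psi<st^2$. On it $t\ne0$, while (4.3) gives $t=o(t)$. This proves (4.1).

If (4.2) fails for all $C$ and $\varepsilon$ then there is a curve with

$$|t|\le s,\qquad \Psi<s\left(|t|+|\varphi(x)-y^*|^2\right). \tag{4.4}$$

On it $\Psi\to0$, so $y$ is a stationary fit with value $c$. Hence $y=y^*$. It is enough to show that

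$$|d|=O(\sqrt\Psi), \tag{4.5}$$

for then (4.3) gives $|t|+|d|^2=O(\Psi)$, which contradicts (4.4).

If $c=0$ then $y^*=b$ and $t=\frac12|d|^2$. In this case (4.5) follows from (4.3).

Now let $c(b)$ be one of the functions in Proposition 4(c). The set of $b\notin E$ for which (4.2) fails is semialgebraic. Suppose it contains a ball. Select the curves (4.4) as a semialgebraic family $x(b,s)$, and apply Lemma 5 to $x$, $t$ and $d$ with $a=b$. As $y^*(b)$ is $C^1$,

$$\partial_bx=O(|x|),\qquad \partial_bt=O(|t|),\qquad A\,\partial_bx=\partial_bd+\partial_by^*=O(1).$$

Differentiating $t=\frac12|\varphi(x)-b|^2-c(b)$, and using (3.2), gives

$$\frac{\partial t}{\partial b_i}=f^TA\frac{\partial x}{\partial b_i}-(\varphi_i-b_i)-(b_i-y_i^*)=f^TA\frac{\partial x}{\partial b_i}-d_i.$$

By (2.4), $|d|=O(|t|+\sqrt\Psi)$. Since $d$ and $\Psi$ tend to zero, (4.3) gives $|t|=O(\sqrt\Psi)$. Thus (4.5) holds, which is a contradiction. The set of failures is therefore nowhere dense. Add its closure to $E$ for each of the finitely many functions $c(b)$. ■

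## 5. Convergence without compactness

For a given run write $F_\infty=\lim F(x_j)$ and $t_j=F(x_j)-F_\infty$. The set $E$ is that of Proposition 4, enlarged as in Proposition 6 when $\varphi$ is semialgebraic. It has measure zero and depends only on $\varphi$.

**Theorem 7** *Let $\varphi$ be continuously differentiable and definable. Consider an infinite run which does not jam, in any norm and with any choice of solutions of (LSP).*

*(a) $F_\infty$ belongs to the finite set $V(b)$, and $\liminf\tau_j=0$. If $b\notin E$ or $F_\infty=0$ then exactly one stationary fit $y^*$ has the value $F_\infty$, and $\varphi(x_j)\to y^*$ along every subsequence on which $\tau_j\to0$.*

*Suppose further that $\varphi$ is semialgebraic and that $L$ is closed in $R^p$.*

*(b) For every $b$,*

$$t_j=O(1/\log j).$$

*(c) If $b\notin E$ or $F_\infty=0$ then there is a $\gamma>0$ such that*

$$t_j=O(j^{-\gamma}),\qquad t_j+|\varphi(x_j)-y^*|^2=O(\tau_j).$$

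Proof. Proposition 1 gives $\liminf\tau_j=0$. On a subsequence with $\tau_j\to0$, (2.5) gives $\Psi(x_j)\to0$. The fitted values are bounded, and each of their limit points on this subsequence is a stationary fit with value $F_\infty$. Part (a) now follows from Proposition 4. The second estimate in (c) follows from (4.2), (iii) and (2.5).

The two rates are proved together. The sequence $t_j$ is positive and decreases to zero. Discard finitely many iterates so that $t_0\le1/e$ and Proposition 6, with $c=F_\infty$, applies to every $x_j$. Put

$$\Lambda_j=1/t_j\ \text{ in case (b)},\qquad \Lambda_j=\log(1/t_j)\ \text{ in case (c)}.$$

In both cases $\Lambda_j$ increases, $\Lambda_j\ge1$, and $1/t_j\le e^{\Lambda_j}$. The constants $C$, $K_i$ below are positive and independent of $j$.

The first step bounds the iterates. The difference $\Lambda_{j+1}-\Lambda_j$ is at least $(t_j-t_{j+1})/t_j^2$ in case (b), and at least $(t_j-t_{j+1})/t_j$ in case (c). By (2.5), together with (4.1) or (4.2) respectively, it is at least $\eta w_j/C$. Summing, and using (2.6), gives

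$$W_j\le K_0\Lambda_j,\qquad \rho(x_j)\le e^{K_1\Lambda_j}. \tag{5.1}$$

The second step bounds the radii from below. For $\kappa\le1$, (ii), (4.1) and (5.1) give

$$(1-\eta)P(x_j,\kappa)\ge(1-\eta)\frac{\kappa\,\Psi(x_j)}{\rho(x_j)}\ge\kappa e^{-K_2\Lambda_j}. \tag{5.2}$$

For $T\ge1$ let $\zeta(T)$ be the supremum of the $\delta\in(0,1]$ for which the conditions $x\in L$, $|x|\le T$, $|h|\le\delta$ imply

$$x+h\in\Omega,\qquad \left|F(x+h)-\tfrac12|f(x)+Ah|^2\right|\le|h|/T. \tag{5.3}$$

As $L$ is closed, these $x$ form a compact subset of $\Omega$, and continuity of $\nabla\varphi$ gives $\zeta(T)>0$. The function $1/\zeta$ is semialgebraic, so it grows at most polynomially [2]. Thus there are $m,T_0\ge1$ with $\zeta(T)>T^{-m}$ for $T\ge T_0$.

Take $\nu\ge1$ with $|h|\le\nu\|h\|$ for all $h$. Choose $K_3$ so that

$$T_j=e^{K_3\Lambda_j}\ge\max\{T_0,\ |x_j|,\ \nu e^{K_2\Lambda_j}\}.$$

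If $\kappa\le T_j^{-m}/\nu$ then (5.3) applies to the trial step at $x_j$. By (5.2) the error in the predicted reduction is at most $\nu\kappa/T_j\le(1-\eta)P(x_j,\kappa)$, so the trial is accepted. In particular, every trial with $\kappa\le e^{-K_4\Lambda_j}$ is accepted. Since $\bar\kappa_j\ge\kappa_{j-1}$,

$$\kappa_j\ge\min\{\kappa_{j-1},\alpha e^{-K_4\Lambda_j}\}.$$

As $\Lambda_j$ increases, induction gives $\kappa_j\ge\min\{\kappa_0,\alpha e^{-K_4\Lambda_j}\}$. With (5.1) this gives $w_j\ge e^{-K_5\Lambda_j}$.

Combining the two steps gives

$$j\,e^{-K_5\Lambda_j}\le W_j\le K_0\Lambda_j.$$

Hence $\log j\le K_6\Lambda_j$, which is the assertion in each case. ■

Finiteness of $V(b)$ gives a condition for reaching the optimum which involves only the initial sum of squares. The analogue of the first assertion below for gradient flow is in [11].

**Corollary 8** *Let $\varphi$ be continuously differentiable and definable on $\Omega=R^p$. For each $b$ there is an $\varepsilon>0$, independent of the norm and of the constants in the algorithm, such that $F(x_0)<\inf F+\varepsilon$ implies $F_\infty=\inf F$. If also $b\notin E$ then $Y$ has a unique point $y^*$ nearest to $b$, and the whole sequence satisfies $|\varphi(x_j)-y^*|^2=O(t_j)$.*

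Proof. No element of $V(b)$ is below $\inf F$. Every run, finite or infinite, has its final or limiting value in $V(b)$, and can be started with $F(x_0)$ arbitrarily close to $\inf F$. Hence $\inf F=\min V(b)$ for every $b$. Choose $\varepsilon$ so that no other element of $V(b)$ is below $\inf F+\varepsilon$.

Let $b\notin E$ and $y^*=b-\nabla c_1(b)$. As $c_1$ is $C^2$, there is a $K$ such that, for small $\xi$ and all $y\in Y$,

$$c_1(b)+(b-y^*)^T\xi-K|\xi|^2\le c_1(b+\xi)\le\tfrac12|y-b-\xi|^2.$$

Thus $\frac12|y-b|^2-c_1(b)\ge(y-y^*)^T\xi-(K+\frac12)|\xi|^2$. For $y$ in a bounded set take $\xi=\delta(y-y^*)$ with $\delta>0$ small and fixed. The right hand side is then at least $\frac12\delta|y-y^*|^2$, which proves both remaining assertions. ■

**Remark 9** *All of Theorem 7 and Corollary 8 applies to polynomial models, and so to low rank tensor approximation with diverging factors. Theorem 7(a) and Corollary 8 apply to sums of exponentials. For approximation by rationals, Theorem 7(a) applies unless the run jams, and jamming forces the limiting numerator and denominator to vanish together at a data point. The quantity $\tau_j$ is available at no extra cost. A stopping test based on it is eventually satisfied in every run which does not jam, and in case (c) it bounds the error up to a constant factor.*

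## 6. Limits to improvement

The first example shows why stationarity is not measured by the gradient.

**Example 10** Let $\varphi(u,v)=(u^{-9},u^4v)$ on $u>0$, with $b=0$, $x_0=(1,1)$, $\beta\ge10/9$, and any norm. The level sets are closed and $A$ is nonsingular. The unconstrained step takes $(u,v)$ to $(10u/9,-4v/9)$ and has $P=F$. It multiplies $f_1^2$ by $(9/10)^{18}$ and $f_2^2$ by $(10/9)^8(4/9)^2$. Both factors are below $\frac12$, so the step is accepted. The steps have length $O((10/9)^j)$, so the constraint is never active if $\bar\kappa_0$ is large. Then $F(x_j)\to0$. However, $|\partial F/\partial v|=u^8|v|$ is multiplied at each step by $(10/9)^8(4/9)>1.03$. Thus $|\nabla F(x_j)|\to\infty$.

The next shows that no single exponent $\gamma$ serves for all semialgebraic models, and that Theorem 7(c) does not extend to models involving exponentials.

**Example 11** Let $\varphi(u,v)=(1/u,\ v-g(u))$ on $u>0$, where $g(u)=u^k$ for an integer $k\ge3$, or $g(u)=e^u$. Take any data with $b_1<0$, any norm, and any starting point. The level sets are closed and there are no stationary points.

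On a sequence defining a stationary fit, (2.4) with $\xi=(0,1)$ gives $f_2\to0$. Also $u\to\infty$, since otherwise a subsequence would converge to a stationary point. By Theorem 7(a), $F_\infty=\frac12b_1^2$. Hence $t_j\ge|b_1|/u_j$, and $u_j\to\infty$.

At an accepted step both the new residual and the predicted residual have length at most $|f(x_0)|$. The second component of their difference gives

$$g(u_{j+1})-g(u_j)-g'(u_j)(u_{j+1}-u_j)\le2|f(x_0)|.$$

If $u_{j+1}>u_j$ then $g''(u_j)(u_{j+1}-u_j)^2\le4|f(x_0)|$, since $g''$ increases. So the positive increments tend to zero, and $g''(u_{j+1})\le2g''(u_j)$ for large $j$. It follows that $\int_0^{u_j}\sqrt{g''}$ increases by a bounded amount at each step. Thus $u_j=O(j^{2/k})$ in the first case, and $u_j=O(\log j)$ in the second. For some $\delta>0$ and all large $j$, respectively,

$$t_j\ge\delta j^{-2/k},\qquad t_j\ge\delta/\log j.$$

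The logarithm in Theorem 7(b) is also real.

**Example 12** Use the $l_\infty$ norm on $\Omega=R^3$. Let $m\ge2$ be an integer, let $b=0$, and let

$$\varphi(z,u,v)=\left(z,\ \sqrt{1-z^2+z^{2m}},\ 2\max\{0,1-u^2v^2\}^2\right).$$

This model is semialgebraic and $C^1$. Where $uv>1$, $F=\frac12(1+z^{2m})$ and the last two columns of $A$ vanish. For $z>0$ the solutions of (LSP) there have $h_u,h_v$ arbitrary in $[-\kappa,\kappa]$, and

$$h_z=-\min\{\kappa,\ell(z)\},\qquad 0<\ell(z)=\frac{mz^{2m-1}}{|\partial_z\varphi|^2}\le mz^{2m-1}.$$

Start at $(z_0,1,2)$ with $z_0>0$ small. For a trial point with $uv>1$, the ratio of actual to predicted reduction is at least $(1-mz^{2m-2})^{2m-1}\ge\frac12$, so it is accepted. A trial point with $v=0$ has $F>2$ and is rejected. Alternate the following two phases.

- Take $k$ steps with $h_u=\kappa$. Keep $v$ fixed except at the last step, where it is reset to $2/u$ for the new $u$. Every first trial is accepted, so the radius and $u$ grow like $\beta^k$, and the reset is feasible for large $k$.
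- With $z,v$ the values now reached, take $N=\lfloor z/(2v)\rfloor$ steps as follows. If $\kappa\ge v$ choose $h_v=-v$, which forces a rejection. If $\kappa<v$ choose $h_u=h_v=0$. Each accepted step has $|h_z|<v$, so $z$ is at most halved in this phase.

Each step increases $z^{-(2m-2)}$ by at most a fixed amount. Hence, if $k$ is large enough in relation to the state at the start of the first phase, that phase ends with

$$z\ge\delta k^{-1/(2m-2)},\qquad N\ge\beta^{k/2},$$

where $\delta>0$ is the same in every cycle. For large $k$ the first phase contains a step with $h_z=-\ell(z)$, so $z_j\to0$ and $F_\infty=\frac12$. At the end of the second phase $j\ge\beta^{k/2}$. Therefore, for some $\delta'>0$ and infinitely many $j$,

$$t_j=\tfrac12z_j^{2m}\ge\delta'(\log j)^{-m/(m-1)}.$$

As $m$ is arbitrary, the bound in Theorem 7(b) cannot be replaced by $O((\log j)^{-1-\varepsilon})$ for any fixed $\varepsilon>0$. In particular, the exceptional set cannot be dropped from Theorem 7(c).

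The exceptional set is needed in Theorem 7(a) as well, even with bounded iterates at which $A$ has full rank.

**Example 13** Let $b=0$ and

$$\varphi(u,v)=\left(\tfrac12(3u-u^3),\ v^2,\ v^3(9-u^2)\right).$$

At $u=\pm1$, $v\ne0$, the matrix $A$ has rank 2, and the unconstrained step leads to $(-u,v/2)$. It has $P=\frac12(v^4+64v^6)$, and the actual reduction is at least $\frac{15}{16}P$. Start at $(1,1)$, in any norm, with $\bar\kappa_0$ large. Then $w_j=1$ and $\tau_j\to0$, but the first fitted value alternates between $1$ and $-1$.

**Remark 14** *The proof of Theorem 7 gives no usable value for $\gamma$, and it does not show that $F_\infty$ is a local minimum value. Example 12 relies on the freedom to choose among solutions of (LSP). Whether logarithmic behaviour can occur for a semialgebraic model in the Euclidean norm, or when $A$ has full rank at every iterate, is not settled here.*
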